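# A Quasi-Polynomial Approximation Scheme with Slightly Faster Servers for Scheduling Markovian Queues with Switching Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless bandits whose projects are make-to-order or make-to-stock queues with Poisson demand, preemptive exponential service and linear costs. Starting work on a project incurs a sequence-independent setup cost and an exponential or deterministic setup delay. The numbers of projects and servers are arbitrary, with at most one server per project. For every $\varepsilon>0$ we compute a policy which, using servers faster by a factor of at most $1+\varepsilon$, has long-run average cost at most $1+\varepsilon$ times the optimum at the original speed. The running time is quasi-polynomial in the number of projects, the magnitudes of the data and their reciprocals, and the inverse spare capacity. For a single server, the extra speed can be dropped if the load is bounded away from one and the $c\mu$ values have bounded ratio. The factor is then $1+\varepsilon$ under setup costs alone, while setup delays add the cost of $\varepsilon$ backlogged orders per project.

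**Keywords.** restless bandits, switching penalties, polling systems, stochastic lot scheduling, approximation schemes

## 1 Introduction

The *scheduling problem for queues with setups* is a restless bandit problem in which $M\le K$ identical servers are shared by projects $k\in\mathbb K\triangleq\{1,\dots,K\}$. The state $X_k(t)$ of project $k$ is its net backlog. It lies in $\mathbb Z_+$ for a *make-to-order* project, and in $\mathbb Z$ for a *make-to-stock* project. Orders arrive in independent Poisson streams of rates $\lambda_k>0$.

A project is in one of three *modes*: off, in setup, or on. In the last two it is *engaged*, and at most $M$ projects can be engaged at once. Going from off to on takes an uninterruptible setup of cost $d_k\ge0$, whose duration is exponential or deterministic with mean $s_k\ge0$. Switching off is free. A project that is on can receive effort $a_k(t)\in[0,1]$, and then $X_k$ drops by one at rate $a_k(t)\mu_k$. A make-to-order project receives no effort in state $0$. Costs accrue at rate $b_kX_k^++h_kX_k^-$, with $b_k,h_k>0$. For make-to-order projects we put $h_k=b_k$.

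Let $\Pi$ be the class of nonanticipative, possibly randomized, policies. Starting from $X(0)=0$ with all projects off, let $f^\pi$ be the upper limit of the expected cost per unit time, setups included. The problem is to find
$$f^*\triangleq\inf_{\pi\in\Pi}f^\pi. \tag{1}$$
At *speed* $v$, each $\mu_k$ becomes $v\mu_k$ and each setup duration is divided by $v$. We then write $f^*(v)$.

Put $\rho_k\triangleq\lambda_k/\mu_k$ and $\rho\triangleq\sum_k\rho_k$. We measure an instance by an integer $n\ge\max(K,2)$ such that all nonzero data lie in $[1/n,n]$ and
$$(1+1/n)\rho_k\le1,\qquad(1+1/n)\rho\le M. \tag{2}$$
Running times omit the polynomial time spent reading and rounding the data.

Problem (1) includes the dynamic control of Markovian polling systems, and the Markovian stochastic economic lot scheduling problem (see [1]). General restless bandits are PSPACE-hard [2]. Niño-Mora [3] proposed to handle setup penalties through marginal productivity indices, extending the approach of [4,5], and gave conditions under which such indices exist. That work does not bound the resulting loss, which leaves the question of how close to optimal a tractable policy can be.

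Whittle's relaxation, on which the indices rest, cannot answer this question. Take one server and two make-to-order projects with $\lambda_k=1$, $\mu_k=4$, $s_k=0$, $(b_1,d_1)=(1,0)$ and $(b_2,d_2)=(m^{-2},m^2)$, for an integer $m\ge1$. If capacity is only constrained on average, we can serve project 1 at once and project 2 whenever $m^2$ orders have accumulated, at a cost below $2$. In the actual problem, project 2 is engaged at least a quarter of the time. An order of project 1 arriving then finds at least $m$ orders waiting, unless it is among the first $m$ of that engagement. The setup cost $m^2$ covers these exceptions. Since Poisson arrivals see time averages, $f^*\ge m/4$.

Earlier work on (1) and its variants gives structural results for two queues or symmetric systems [6,7,8], index heuristics [9,10], and lower bounds [11]. Heavy-traffic approximations are developed in [12,13]. Asymptotic optimality for large setup times and a prescribed visit order is proved in [14]. Competitive ratios under adversarial arrivals are studied in [15], and [16] gives a 2-approximation for a different, reward-maximizing class of restless bandits with switching costs. We know of no earlier approximation scheme for (1) with a variable number of projects, with or without extra speed.

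Theorem 3 below gives such a scheme, using extra speed in the sense of [17]. Theorem 4 removes the extra speed for one server, under the restrictions stated in the abstract. Corollary 1 removes it for any number of servers, outside a small set of speeds.

Several ingredients are borrowed. Rounding to few types and counting is standard in deterministic scheduling [18], where it has been combined with extra speed [19]. Our coarse projects are Markov chain approximations [20] resembling Morris counters [21]. Following a simulated system is used for restless bandits in [22], and charging inventory costs at production is the marginal cost accounting of [23]. The key new step is Theorem 1. It shows that an exact and a coarse queue can each follow the other, under any policy, with purely multiplicative overshoot and no additional setups.

## 2 Coarse projects and tracking

### 2.1 Cost measures

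Constants implicit in $O(\cdot)$ are absolute. We begin with crude bounds.

**Lemma 1.** *(a) Under any policy, the lower long-run expected fraction of time with $X_k\ne0$ is at least $\rho_k/2$.*

*(b) $f^*(v)$ is nonincreasing, and $1/(4n^3)\le f^*(2)\le f^*\le n^{O(1)}$.*

*Proof.* State $0$ is left at rate at least $\lambda_k$, and is entered from any other state at rate at most $\mu_k$. This gives (a) and, at speed $2$, the lower bound in (b). A faster system can imitate a slower one by reducing effort and waiting after setups, which gives monotonicity.

For the upper bound, (2) provides a random set of at most $M$ projects containing each $k$ with probability $(1+1/n)\rho_k$. Operate in independent rounds. In each, draw such a set and set it up, which takes expected time at most $n^2$. Then work on its positive backlogs for time $2n^3$. Over a round, $X_k$ becomes at most $(X_k-S)^++A$, where $S$ counts potential completions and $A$ counts arrivals. Here $\mathbb E[S-A]\ge\lambda_kn^2$, and the second moments are $n^{O(1)}$. Squaring the recursion and summing bounds the average backlog by $n^{O(1)}$. ∎

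Put $g_k\triangleq h_k\mu_k/\lambda_k$, and define the *prepaid cost rate*
$$c_k(x,a)\triangleq b_kx^++a\,g_k(1-x)^+.$$
Define also the potential $\Phi(x)\triangleq\sum_k\Phi_k(x_k)$, where
$$\Phi_k(x)\triangleq\frac{x(x-1)}{2\lambda_k}\times\begin{cases}b_k&\text{if }x\ge0\\ h_k&\text{if }x<0.\end{cases}$$
An arrival at $x\ge0$ raises $\Phi_k$ by $b_kx/\lambda_k$. A completion at $x\le0$ raises it by $h_k(1-x)/\lambda_k$. No other transition raises it. Thus $c_k$ is exactly the *rate of upward variation* of $\Phi_k$.

**Lemma 2.** *For every policy, time $T$ and integer $L\ge1$,*
$$\mathbb E\!\int_0^T\! c_k(X_k,a_k)1_{\{X_k>-L\}}\,dt-\Phi_k(-L)\le\mathbb E\!\int_0^T\!(b_kX_k^++h_kX_k^-)\,dt\le\mathbb E\!\int_0^T\! c_k(X_k,a_k)\,dt.$$

*Proof.* The nonnegative process $\Phi_k(X_k\wedge0)$ starts at $0$ and has drift $a_kg_k(1-X_k)^+-h_kX_k^-$. This gives the second inequality. For the first, use $\Phi_k((X_k\wedge0)\vee(-L))$, which is at most $\Phi_k(-L)$. ∎

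### 2.2 Leaders and followers

Fix $0<\eta\le1/10$ and $0<\delta\le\eta/48$, both reciprocals of integers. A *grid* is a set of integers, unbounded in both directions and containing $0$, in which both gaps adjacent to any point $y$ are at most $\max(1,\delta|y|)$.

A project *on a grid* moves to the next higher point at rate $\lambda$ divided by the gap crossed. Under effort $a$, it moves to the next lower point at rate $a\mu$ divided by the gap crossed. The grid $\mathbb Z$ gives the original project. We also allow Erlang setup durations with $1/\delta$ phases.

Consider two systems on possibly different grids. The *leader* has state $Y$, parameters $\lambda_k,\mu_k,s_k$, and an arbitrary policy. The *follower* has state $X$ and parameters satisfying
$$\lambda_k'\le\frac{\lambda_k}{1+\eta},\qquad\mu_k'\ge(1+\eta)\mu_k,\qquad s_k'\le\frac{s_k}{1+\eta}. \tag{3}$$
The rate $\lambda_k'$ may vary predictably over time. For each project, the two setup durations are both zero, both exponential, or one deterministic and the other Erlang. Arrival and service rates are at most $2n$, and positive deterministic durations are at least $1/(2n)$.

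Initially $X\le Y$. A project starts on in the follower if it is engaged in the leader, and off otherwise. The follower starts setups and switches off when the leader does, and uses effort
$$a_k'=a_k1_{\{X_k\ge Y_k\}}. \tag{4}$$

The systems are coupled as follows.

- While $X_k=Y_k$ and the adjacent gaps in both grids equal one, the follower's arrivals are a thinning of the leader's, and the leader's completions are a thinning of the follower's.
- While both are in an exponential setup, the leader's setup completion is a thinning of the follower's.
- All other transitions use independent clocks.

A controller of either system can generate the other online, by thinning observed events and adding simulated ones.

We say that tracking *fails* at the first time when some project has $X_k>Y_k+\eta|Y_k|$, or is on in the leader but not in the follower. Until then the follower's actions are feasible, and
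$$X_k^+\le(1+\eta)Y_k^+,\qquad a_k'(1-X_k)^+\le a_k(1-Y_k)^+. \tag{5}$$

### 2.3 The tracking theorem

**Theorem 1.** *For every stopping time $\tau$, tracking fails by time $\tau$ with probability at most*
$$n^{O(1)}(1+\mathbb E\tau)\exp\!\big(-\eta^2/(576\,\delta)\big).$$

*Proof.* Fix a project and drop its label. Zero and exponential setups cause no failure. By Chernoff's bound, any other setup causes one with probability at most $e^{-\eta^2/(4\delta)}$. Before failure, such setups start at least $1/(2n)$ apart. Their total contribution is therefore within the stated bound.

Call $\sigma$ a *crossing time* if $X-Y$ jumps at $\sigma$ from a nonpositive to a positive value. The coupling excludes crossings from a common state with unit gaps. Hence exactly one chain jumps at $\sigma$, from a point $z$ that has an adjacent gap of size at least two in one of the grids. So $\delta|z|\ge2$. The jump has size at most $\delta|z|$, and it starts at or passes over the other chain's position. Writing $R\triangleq|Y(\sigma)|\ge|z|/2$, we get
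$$\delta R\ge1,\qquad X(\sigma)-Y(\sigma)\le2\delta R\le\eta R/24.$$

For $t\ge\sigma$ put
$$S(t)\triangleq X(t)-Y(t)+\tfrac\eta6|Y(t)-Y(\sigma)|.$$
Stop at failure, or as soon as $X\le Y$ or $S\ge\eta R/12$. While $X>Y$ and $S<\eta R/12$, we have $|Y-Y(\sigma)|<R/2$, and hence $X-Y<\eta|Y|$. It thus suffices to bound the probability that the stopped process $S$ reaches $\eta R/12$.

Before stopping, $a'=a$ and $|X|,|Y|\le2R$. For $\chi=1\pm\eta/6$, the jumps $u$ of $U_\chi\triangleq X-\chi Y$ therefore satisfy $|u|\le4\delta R$. With $\theta\triangleq\eta/(24\delta R)$, this gives $e^{\theta u}-1\le\theta u+\frac\eta6\theta|u|$. So the drift of $e^{\theta U_\chi}$ is at most $\theta e^{\theta U_\chi}$ times
$$(1+\tfrac\eta6)(\lambda'+\chi a\mu)-(1-\tfrac\eta6)(\chi\lambda+a\mu').$$
This is nonpositive by (3), because
$$1+\tfrac\eta6\le(1+\eta)(1-\tfrac\eta6)^2\quad\text{and}\quad(1+\tfrac\eta6)^2\le(1+\eta)(1-\tfrac\eta6).$$

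Now $S(t)-S(\sigma)=\max_\chi\{U_\chi(t)-U_\chi(\sigma)\}$. By the maximal inequality for supermartingales, this reaches $\eta R/24$ with conditional probability at most $2e^{-\eta^2/(576\delta)}$. The expected number of crossing times up to $\tau$ is at most $8n\,\mathbb E\tau$. Summing over crossings and projects completes the proof. ∎

## 3 An approximation scheme for projects with setup penalties

### 3.1 The episode problem

For a sufficiently large absolute integer constant $C$, set
$$N\triangleq\eta^{-2},\qquad H\triangleq(n2^N)^{40C},\qquad L\triangleq H^{4/5},\qquad 1/\delta\triangleq\lceil2304\,\eta^{-2}\log_2H\rceil.$$
We write $\mathrm{poly}$ for a factor $(n/\eta)^{O(1)}$ whose exponent does not depend on $C$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot H^{7/8}$. By Lemma 1, we can choose $C$ so that all negligible terms below are at most $\eta f^*H$. By Theorem 1, we can also ensure that tracking fails with probability at most $H^{-2}$ when $\mathbb E\tau\le H$.

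Define the *coarse system* as follows. Round $\lambda_k/(1+\eta)$, $s_k/(1+\eta)$, $b_k$, $g_k$ and $d_k$ down to integer powers of $1+\eta$, keeping zeros. Round $(1+\eta)\mu_k$ up. Denote the results by hats, and write $\hat c_k$ for the prepaid cost rate with coefficients $\hat b_k,\hat g_k$. Replace positive deterministic setups by Erlang ones. Use the grid $\{\pm y_i\}$, where $y_0=0$ and $y_{i+1}=y_i+\max(1,\lfloor\delta y_i\rfloor)$.

In the *episode problem*, the controller chooses an initial coarse state $y^0$ with $\|y^0\|_\infty\le H^{1/4}$. It also chooses at most $M$ projects to be on, the rest being off. The episode ends at the earlier of an independent exponential time of mean $H$ and the time the controller *aborts*. Aborting is compulsory when some coordinate exceeds $L$ in absolute value.

The controller pays the rates $\hat c_k$, the setup costs $\hat d_k$, and a penalty $H^{9/8}$ for aborting. In the final state $y$ it also pays
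$$\Theta(y)\triangleq\frac{500}\eta\sum_k\frac{\hat b_k(y_k^+)^2}{\hat\lambda_k}.$$
Let $z^*$ be the minimum expected total payment.

**Lemma 3.** *An optimal episode policy with efforts in $\{0,1\}$ can be computed in time $\exp((\log n/\eta)^{O(1)})$, and also in time $(\log n/\eta)^{O(K)}$.*

*Proof.* Once the Erlang phases are included in the modes, this is a finite Markov decision process with discount rate $1/H$. Its rates and costs are affine in the efforts. By uniformization, a stationary policy with binary efforts is optimal, and linear programming finds one in time polynomial in the size of the process [24].

There are $O(\delta^{-1}\log L)$ levels and $O(1/\delta)$ modes per project, and each project has $O(1)$ possible decisions. This gives the second bound.

Say that two projects have the same *type* if they agree in their six rounded parameters, their kind of setup, and whether they make to stock. The problem is invariant under permutations within types. It is therefore enough to record how many projects have each combination of type, level and mode, and how many of these take each decision. There are $Q=(\log n/\eta)^{O(1)}$ combinations, and hence $(K+1)^{O(Q)}$ states and actions. ∎

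### 3.2 The episode problem as a relaxation

An admissible policy may make rare excursions to very large states, so the truncation requires an argument.

**Theorem 2.** $z^*\le(1+O(\eta))f^*H$.

*Proof.* The original system will lead and the coarse system will follow. Take $\pi$ with $f^\pi\le(1+\eta)f^*$, and let $Y$ be its state.

*Step 1: a starting point.* Let $J(t)$ be the setup and prepaid cost up to time $t$, where $c_k$ is counted only while $Y_k>-L$. By Lemma 2, $\limsup_t\mathbb EJ(t)/t\le f^\pi$. Take independent times $t_0$, uniform on $[0,T]$, and $\tau_0$, exponential with mean $H$. As $T\to\infty$,
$$\mathbb E[J(t_0+\tau_0)-J(t_0)]\le\frac1T\,\mathbb E\int_T^{T+\tau_0}J(t)\,dt\le(f^\pi+o(1))H.$$
For large $T$, Markov's inequality gives $\|Y(t_0)\|_\infty\le H^{1/4}/2$ with probability at least $1-\eta$. We can thus fix $t_0$ and a history up to $t_0$ with this property, such that the conditional expected increment of $J$ is at most some $F=(1+O(\eta))f^*H$. Restart the clock at $t_0$.

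*Step 2: an abort level.* For $0\le j\le N$, let $R_j\triangleq2^jH^{5/4}\le H^{3/2}$. Let $\sigma_j$ be the first time at which $\Phi(Y)\ge R_j$. Initially $\Phi(Y)<R_0$. Up to and including time $\sigma_N$, we have $\|Y\|_\infty\le\mathrm{poly}\cdot H^{3/4}\le L/4$, and the jumps of $\Phi(Y)$ are smaller than $R_0$.

The upward variation of $\Phi(Y)$ up to $\sigma_N\wedge\tau_0$ has expectation at most $F$. It is also at least $\sum_{j=1}^N(R_j/2)1_{\{\sigma_j\le\tau_0\}}$. Hence some $j\ge1$ satisfies
$$R_j\,\mathbb P(\sigma_j\le\tau_0)\le2\eta^2F. \tag{6}$$

*Step 3: following.* Start the coarse system $X$ at $Y(0)$ rounded down to the grid. Condition (3) holds, so let it follow $Y$ until $\tau_0$, aborting at $\sigma_j$ or on failure. By (4) and (5), $\|X\|_\infty\le L$ throughout. Its expected running and setup costs are at most $(1+\eta)F$.

Failure contributes at most $H^{-2}\cdot\mathrm{poly}\cdot L^2$ to the remaining payments. By (6), the abort penalty otherwise contributes at most $2FH^{9/8}/R_0$. Both terms are negligible.

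It remains to bound $\Theta$ in the absence of failure. At $\sigma_j$ we have $\Phi(Y)\le2R_j$. By (5) and $y^2\le2y(y-1)+1$, it follows that $\Theta(X)\le O(R_j/\eta)+\mathrm{poly}$. By (6), this contributes $O(\eta)F+\mathrm{poly}$.

If instead $\tau_0<\sigma_j$, then $\Theta(X)\le\mathrm{poly}\cdot L\sum_kb_kY_k^+(\tau_0)$. Moreover,
$$\mathbb E\Big[\sum_kb_kY_k^+(\tau_0);\ \tau_0<\sigma_j\Big]=\frac1H\,\mathbb E\int_0^{\tau_0\wedge\sigma_j}\sum_kb_kY_k^+\,dt\le\frac FH.$$
So this contribution is negligible too. ∎

### 3.3 The scheduling policy

Exchanging the roles of the two systems yields the scheme.

**Theorem 3.** *For every $0<\varepsilon<1$ there is a speed $v\in(1,1+\varepsilon]$ with the following property. Given an instance of (1), one can compute a policy for speed $v$, with efforts in $\{0,1\}$, whose average cost is at most $(1+\varepsilon)f^*(1)$. The running time is at most $\exp((\log n/\varepsilon)^{O(1)})$, and also at most $(2\log n/\varepsilon)^{O(K)}$.*

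*Proof.* Put $v\triangleq(1+\eta)^7$. We control a *real system* with arrival rates $\lambda_k^\circ\triangleq\lambda_k/(1+\eta)^4$ and speed $(1+\eta)^3$. Accelerating time by $(1+\eta)^4$ turns it into the given system at speed $v$, and multiplies its average cost by at most $(1+\eta)^4$. By Lemma 2, it suffices to bound its setup and prepaid costs. Its prepaid inventory coefficient is $vg_k$.

*Step 1: the policy.* Write the real state as $X_k+D_k$, where $D_k\ge0$ counts *deferred* orders. The policy alternates between two stages.

(i) *Preparation.* Let running setups finish and switch everything off. Set up the projects that are initially on under the optimal episode policy, whose initial state is $y^0$. No work is done, and arrivals join $X_k$. At the end, transfer $(X_k-y_k^0)^+$ from $X_k$ to $D_k$.

(ii) *Episode.* Simulate a fresh optimal episode $Y$ as leader, and let $X$ follow it until it ends or tracking fails. Real arrivals join $X_k$. In addition, while $D_k>0$, single orders move from $D_k$ to $X_k$ at Poisson rate $r_k\triangleq\eta\lambda_k^\circ$.

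The follower's arrival rate is at most $(1+\eta)\lambda_k^\circ\le\hat\lambda_k/(1+\eta)$, and the rest of (3) also holds. The follower's actions are feasible in the real system because $D_k\ge0$. By (5), the real prepaid cost rate during an episode is at most
$$\sum_k\big[(1+\eta)^8\hat c_k(Y_k,a_k)+b_kD_k\big]. \tag{7}$$
Each setup in an episode costs at most $1+\eta$ times what the leader pays for it.

*Step 2: episode lengths.* Let $\mathbb E_i$ and $\mathbb P_i$ be conditional on the history at the start of episode $i$, and let $T_i$ be its length. By Theorem 2, the leader aborts with probability at most $z^*/H^{9/8}\le\eta$. The exponential clock is memoryless, so
$$\mathbb E_iT_i\ge(1-2\eta)H,\qquad\mathbb P_i(T_i\ge\eta H)\ge1/2. \tag{8}$$
Let $m(T)$ count the episodes started by time $T$. Whether $i\le m(T)$ is known at the start of episode $i$, so conditional bounds can be summed up to $m(T)$. In particular,
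$$(1-2\eta)H\,\mathbb Em(T)\le T+H. \tag{9}$$

*Step 3: deferred orders.* Fix a project and drop its label. Let $D^i$ be the value of $D$ at the start of episode $i$, and let $I^i$ be its integral over that episode. Let $G^i$ be the number of orders transferred in the next preparation.

The episode ends with $X\le2L$. Without failure it ends with $X^+\le2Y^+_{\rm end}$, where $Y_{\rm end}$ is the leader's final state. The number of arrivals during a preparation has second moment at most $\mathrm{poly}$, and $|y^0|\le H^{1/4}$. Therefore
$$\mathbb E_i(G^i)^2\le\zeta^2\triangleq8\,\mathbb E(Y^+_{\rm end})^2+\mathrm{poly}\cdot H^{1/2}.$$
The constant $\zeta$ does not depend on $i$, and $\zeta\le\mathrm{poly}\cdot L$.

During an episode, $D$ is nonincreasing and the drift of $D^2$ is at most $-rD$. Hence
$$\mathbb E_i(D^{i+1})^2\le(D^i)^2-r\,\mathbb E_iI^i+2\zeta D^i+\zeta^2.$$
Put $t_1\triangleq8\zeta/r\le\eta H$. In expectation, at most $rt$ orders leave $D$ in time $t$. So (8) gives
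$$r\,\mathbb E_iI^i\ge r\big(D^it_1/2-rt_1^2/2\big)=4\zeta D^i-32\zeta^2. \tag{10}$$
Combining the last two inequalities,
$$\mathbb E_i(D^{i+1})^2\le(D^i)^2-\tfrac r2\,\mathbb E_iI^i+17\zeta^2.$$
Sum this up to $m(T)$, and use (10) once more. Apart from additive terms independent of $T$,
$$\mathbb E\sum_{i\le m(T)}I^i\le\frac{34\zeta^2}r\,\mathbb Em(T),\qquad\mathbb E\sum_{i\le m(T)}D^i\le17\zeta\,\mathbb Em(T). \tag{11}$$

*Step 4: total cost.* Since $272(1+\eta)^5\le500$, the sum $\sum_k34b_k\zeta_k^2/r_k$ is at most $\mathbb E\Theta(Y_{\rm end})$ plus a negligible term. Thus the leader's terminal payment covers the deferred orders in (7).

The preparation after episode $i$ has conditional expected setup and prepaid cost at most $\mathrm{poly}\cdot(L+\sum_kD_k^i)$. By (11), its average per episode is negligible.

The expected cost per episode, preparation included, is therefore at most $(1+\eta)^8z^*$ plus a negligible term. By (9) and Theorem 2, the average cost is at most $(1+O(\eta))f^*$. Take $\eta$ to be a small enough multiple of $\varepsilon$, and apply Lemma 3. ∎

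## 4 Scheduling without extra speed

### 4.1 A single server

Applying Theorem 3 to a system slowed by the factor $v$ gives a policy for the original speed. It remains to compare $f^*(1/v)$ with $f^*$. Let $\Gamma$ be the ratio of the largest to the smallest of the $c\mu$ values $b_k\mu_k,h_k\mu_k$, $k\in\mathbb K$.

**Lemma 4.** *Let $M=1$ and $v=1+\gamma$, with $0<\sqrt\gamma\le(1-\rho)/16$.*

*(a) If all $s_k=0$, then $f^*(1/v)\le f^*+O\big(\Gamma\gamma/(1-\rho)^2\big)f^*$.*

*(b) In general, $f^*(1/v)\le f^*+O\big(\Gamma\sqrt\gamma/(1-\rho)^3\big)\big(f^*+\sum_kb_k\big)$.*

*Proof.* We run a virtual copy $Y$ of the original system under any policy $\pi$ of finite cost. Put $V\triangleq\sum_k|Y_k|/\mu_k$, and let $w$ be its upper long-run mean in virtual time. Any $c\mu$ value times $w$ is at most $\Gamma f^\pi$.

(a) Let $a\triangleq\sum_ka_k$, $\beta\triangleq2\gamma/(1-\rho)$ and $\omega\triangleq\beta+\gamma$. Execute the action of virtual time $u$ at real time $t=u+\ell(u)$. The *lag* $\ell$ starts at $0$, has derivative $\omega a-\beta$, and is reflected at $0$. Then
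$$va\le va+(1-\beta)(1-a)\le dt/du\le v,$$
so the slow server has time to supply the virtual effort.

At time $u$, the virtual system has seen the real arrivals up to $u$ and the real completions up to $t$. The arrivals in $(u,t]$ are conditionally Poisson given its history. If $\bar\ell$ is the upper long-run mean of $\ell$, it follows that
$$f^*(1/v)\le v\Big(f^\pi+\bar\ell\sum_kb_k\lambda_k\Big). \tag{12}$$

Consider $U\triangleq\ell+\omega\sum_kY_k/\mu_k$. Its drift is $-\gamma(2-\rho)$, plus a reflection term that is at most $\beta$ and acts only when $\ell=0$. Hence the drift of $U^2$ is at most
$$-2\gamma\ell+4\omega^2V+\omega^2\sum_k(\rho_k+a_k)/\mu_k.$$
The function $\mathbb E|Y_k(u)|$ is Lipschitz with bounded time averages, so it is $o(u)$. The mean effort on project $k$ is therefore $\rho_k$. Also $\sum_k\rho_k/\mu_k\le2w$ by Lemma 1(a). Since $U^2\ge0$, we obtain $2\gamma\bar\ell\le8\omega^2w$, and so $\bar\ell\le36\gamma w/(1-\rho)^2$. Substitute this into (12), using $\sum_kb_k\lambda_k\le\max_kb_k\mu_k$.

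(b) After a change of time unit, it suffices to control the speed-one system with arrival rates $v\lambda_k$. Write its state as $Y_k+D_k$, with $D_k\ge0$. While the virtual clock *runs*, each arrival joins $Y_k$ with probability $1/v$, and joins $D_k$ otherwise. At each virtual completion on a project $k$, the virtual clock *pauses* while the server empties $D_k$. All arrivals during a pause join $D$. No additional setups are needed.

Put
$$W\triangleq\sum_kD_k/\mu_k,\qquad B\triangleq\sum_k1/\mu_k,\qquad\beta\triangleq\sqrt\gamma,\qquad\kappa\triangleq1-v\rho\ge(1-\rho)/2.$$
Let $\langle\cdot\rangle_r$ and $\langle\cdot\rangle_p$ denote expected integrals over the running and paused parts of $[0,T]$, divided by $T$. We omit terms that vanish as $T\to\infty$, so that $\langle V\rangle_r\le w$.

Let $A_k$ count the virtual arrivals to project $k$ since its last virtual completion. Over $m$ consecutive arrivals without a completion, the values of $A_k$ seen by the arrivals sum to $m(m-1)/2$. Those of $|Y_k|$ sum to at least $\lfloor m^2/4\rfloor$. Poisson arrivals see time averages, so $\langle\sum_kA_k/\mu_k\rangle_r\le2w$.

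Define
$$\Psi\triangleq\sum_k\frac{(D_k-\beta A_k)^2}{\lambda_k\mu_k},$$
omitting, during a pause, the project being served. At a virtual completion, that project's term drops to zero. It is still zero when the clock resumes. Apart from these drops, the drifts have the following upper bounds.

| Process | Running | Paused |
|---|---|---|
| $W$ | $\gamma$ | $-\kappa$ |
| $W^2$ | $2\gamma W+\gamma B$ | $-2\kappa W+2B$ |
| $WV$ | $\gamma V+2W$ | $-\kappa V$ |
| $\Psi$ | $-\beta W+2\gamma\sum_kA_k/\mu_k+2\gamma B$ | $4W+2B$ |

All four processes are nonnegative and start at zero. Hence
$$\langle1\rangle_p\le\frac\gamma\kappa,\qquad\langle W\rangle_p\le\frac\gamma\kappa\langle W\rangle_r+\frac{3\gamma B}{2\kappa^2},\qquad\langle V\rangle_p\le\frac{\gamma w+2\langle W\rangle_r}\kappa,$$
$$\beta\langle W\rangle_r\le4\gamma w+2\gamma B+4\langle W\rangle_p+2B\langle1\rangle_p.$$
As $4\gamma/\kappa\le\beta/2$, these give $\langle W\rangle_r\le8\beta w+20\beta B/\kappa^2$. Consequently,
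$$\langle W\rangle_r+\langle W\rangle_p+\langle V\rangle_p=O(\beta/\kappa^3)(w+B).$$
The real cost exceeds $f^\pi$ by at most this quantity times the largest $c\mu$ value. That value times $B$ is at most $\Gamma\sum_kb_k$, which proves (b). ∎

**Theorem 4.** *Let $M=1$ and $0<\varepsilon<1$. In time*
$$\exp\Big(\big(\Gamma\log n/(\varepsilon(1-\rho))\big)^{O(1)}\Big)$$
*one can compute a policy for the original speed with average cost at most $(1+\varepsilon)f^*$ if all $s_k=0$, and at most $(1+\varepsilon)f^*+\varepsilon\sum_kb_k$ in general.*

*Proof.* Take the accuracy in Theorem 3 to be a small constant times $(\varepsilon(1-\rho)/\Gamma)^6$, and let $v$ be the corresponding speed. The system at speed $1/v$ satisfies our assumptions with $4n$ in place of $n$. Apply Theorem 3 to it, and then use Lemma 4. ∎

### 4.2 Most speeds

**Corollary 1.** *Let $M$ be arbitrary and $0<\varepsilon,\xi<1$. Given an instance and a speed $u\in[1,2]$, one can compute a policy for speed $u$ in time $\exp((\log n/(\varepsilon\xi))^{O(1)})$. For each instance, its cost is at most $(1+\varepsilon)f^*(u)$ for all $u$ outside a set of measure at most $\xi$.*

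*Proof.* Let $v$ correspond to accuracy $\varepsilon'\le\varepsilon/3$ in Theorem 3. Treat $u<v$ as exceptional, and otherwise apply that theorem to the system at speed $u/v$. By Lemma 1(b), the integrand below is nonnegative, and
$$\int_v^2\ln\frac{f^*(u/v)}{f^*(u)}\,\frac{du}u\le\ln v\cdot\ln\frac{f^*(1)}{f^*(2)}=O(\varepsilon'\log n).$$
Thus $f^*(u/v)\le(1+\varepsilon/3)f^*(u)$ outside a set of measure $O(\varepsilon'\log n/\varepsilon)$. Take $\varepsilon'$ to be a small constant times $\varepsilon\xi/\log n$. ∎

The exponents above are large, so these results concern complexity and do not replace index policies in practice. We have not obtained polynomial running time for variable $K$, nor removed the extra speed uniformly in heavy traffic. Both remain open here, as does the case of general service times.
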